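\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact, Stable and Optimally Robust Partial Permutation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existing guarantee for partial permutation synchronization under adversarial corruption, due to Li, Shi and Lerman, needs the fraction $\lambda$ of corrupted 3-cycles at each edge to be below $p_v/(6em)$. Here $m$ is the universe size and $p_v$ is a verifiability parameter. We replace this bound by $p_v/(1+p_v)$ and prove that no algorithm can do better. Our algorithm, CycleVote, needs a weaker form of verifiability and recovers every true match. It is also stable when all edges are noisy. If each image sees each point independently with probability $p_I$, and each edge lies in enough 3-cycles, then for any fixed $\lambda<1/2$ it errs on only $O(1/p_I)$ points per edge, however large $m$ is. This order is optimal. Finally, we show that the separation threshold of the earlier algorithm, CEMP-Partial, is asymptotically $p_v/(3m)$, so the factor $m$ cannot be removed without changing that algorithm.
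\end{abstract}

\section{Introduction}

Partial permutation synchronization (PPS) models the matching of keypoints across many images of one scene. Each image sees a subset of a universe of $m$ scene points. The keypoints of some pairs of images have been matched, with errors, and the task is to correct these matches. In structure from motion the errors come from causes such as repeated patterns, so they may be clustered and may agree with one another. This motivates guarantees against an adversary.

Li, Shi and Lerman \cite{LSL} proved such a guarantee for their message passing algorithm, CEMP-Partial. Suppose that at most a fraction $\lambda$ of the 3-cycles at each edge use another edge that is corrupted. Suppose also that in at least a fraction $p_v$ of the remaining cycles the third image sees all points of the other two. They show that CEMP-Partial separates clean edges from corrupted ones if
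\begin{equation}\label{eq:old}
6em\lambda<p_v(1-\lambda)^2 .
\end{equation}

This result has three limitations. First, with $n$ images, one corrupted edge already gives $\lambda\ge 1/(n-2)$. Thus \eqref{eq:old} allows no corruption unless $n>6em$, whereas the Photo Tourism data used in \cite{LSL} have $m>10^4$ and $n\le 2226$. Second, the verifiability assumption requires images that contain other images entirely. Third, clean edges may not have even one wrong match. We remove all three limitations.

\subsection{Related Works}

Spectral methods \cite{PKS,Ling} and semidefinite relaxation \cite{HG} have recovery guarantees for full permutations. For partial permutations, MatchLift \cite{CGH} is exact under random visibility and random corruption. It tolerates a corrupted fraction close to one, which is impossible against an adversary. Lindsey and Shi \cite{LiS} give fast entropy-regularized relaxations of PPS and prove recovery from uncorrupted data. Huroyan and Lerman \cite{HL} analyze projected power iterations under random corruption, including partial permutations with a common visible support.

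For compact groups, the cycle-edge message passing (CEMP) framework of Lerman and Shi \cite{LS} tolerates a constant $\lambda$ under adversarial corruption. Its analysis uses a bi-invariant metric and does not cover partial permutations. To our knowledge, \eqref{eq:old} has remained the best adversarial condition for PPS.

Our method borrows several ideas. In a group, a plurality vote over 3-cycles is the folklore solution for $\lambda<1/2$, and a mode-based estimator appears in \cite{LS}. The FCC algorithm \cite{FCC} scores individual keypoint matches by counting agreeing and conflicting paths. Cancelling disagreeing votes in pairs is the idea of the Boyer--Moore majority algorithm \cite{BM}, and of the classical approximation of vertex cover by a maximal matching. Conflicts have been used to penalize workers in crowdsourcing \cite{JSV}. The invariant that good data lose no more weight than bad data comes from filtering in robust statistics \cite{DKK}.

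\subsection{Contributions of This Work}

\begin{itemize}
\item We prove exact recovery of all matches for $\lambda<p_v/(1+p_v)$, assuming only that each point separately is verifiable. This enlarges the range \eqref{eq:old} by a factor of at least $3em$, and it is optimal (Theorems \ref{thm:main} and \ref{thm:lower}).
\item We prove error bounds that do not depend on $m$ when all edges are noisy and when small sets of points cannot be verified. Under random visibility they hold for every $\lambda<1/2$ and have optimal order (Corollary \ref{cor:random} and Theorem \ref{thm:lower}).
\item We find the asymptotic separation threshold of CEMP-Partial. We also show that changing the normalization of its inconsistency measure replaces $6em$ in \eqref{eq:old} by $2e$ (Theorem \ref{thm:cemp}).
\end{itemize}

\section{Partial Permutation Synchronization}

Let $([n],E)$ be the viewing graph. Image $i$ has a set $I_i$ of keypoints, and $K=\max_i|I_i|$. The ground truth is a labeling $h:\bigcup_i I_i\to[m]$ that is injective on each $I_i$. Image $i$ \emph{sees} the points of $U_i=h(I_i)$, and we write $U_{ij}=U_i\cup U_j$. The true relative partial permutation has $X^*_{ij}(a,b)=1$ if $h(a)=h(b)$, and $X^*_{ij}(a,b)=0$ otherwise.

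For each $ij\in E$ we observe a partial permutation $X_{ij}=X_{ji}^\top$, that is, the binary matrix of a matching between $I_i$ and $I_j$. The \emph{partner} of a keypoint under a matching is the keypoint matched to it, or $\varnothing$ if there is none. For a matching $Y$ between $I_i$ and $I_j$, the set of wrongly matched points is
\[
\Err(Y)=\bigcup_{(a,b):\,Y(a,b)\ne X^*_{ij}(a,b)}\{h(a),h(b)\}.
\]
The corruption level of \cite{LSL} is $s^*_{ij}=|\Err(X_{ij})|/|U_{ij}|$.

Given an integer noise level $\delta\ge0$, the good and bad edges are
\[
E_g=\{ij\in E:|\Err(X_{ij})|\le\delta\},\qquad E_b=E\setminus E_g .
\]
The errors on both kinds of edges are otherwise arbitrary. The model of \cite{LSL} is the case $\delta=0$.

We identify a 3-cycle $ijk$ at the edge $ij$ with its node $k$. The sets of all cycles, good cycles and bad cycles at $ij$ are
\[
N_{ij}=\{k:ik,jk\in E\},\qquad G_{ij}=\{k:ik,jk\in E_g\},\qquad B_{ij}=N_{ij}\setminus G_{ij}.
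\]
As in \cite{LSL}, every $N_{ij}$ is nonempty and $\lambda=\max_{ij\in E}|B_{ij}|/|N_{ij}|$.

\section{Proposed Method}

\subsection{Brief Review of CEMP-Partial}

For a cycle $ijk$ let $n_i=\nnz(X_{ki}X_{ij})$, where $\nnz$ counts nonzero entries. Define $n_j$ and $n_k$ likewise, and let $n_\Delta=\Tr(X_{ij}X_{jk}X_{ki})$. The inconsistency measure of \cite{LSL} is
\[
d_{ijk}=\frac{D_{ijk}}{D_{ijk}+3n_\Delta},\qquad\text{where}\quad D_{ijk}=n_i+n_j+n_k-3n_\Delta .
\]
We read $0/0$ as $0$. CEMP-Partial starts from the average $s^{(0)}_{ij}$ of $d_{ijk}$ over $k\in N_{ij}$. Given parameters $\beta_t\ge0$, it iterates
\begin{equation}\label{eq:cemp}
s^{(t+1)}_{ij}=\frac{\sum_{k\in N_{ij}}w^{(t)}_{ijk}d_{ijk}}{\sum_{k\in N_{ij}}w^{(t)}_{ijk}},
\qquad w^{(t)}_{ijk}=\exp\bigl(-\beta_t(s^{(t)}_{ik}+s^{(t)}_{jk})\bigr).
\end{equation}
Theorem 1 of \cite{LSL} assumes $\delta=0$, $p_v$-cycle verifiability (see \S\ref{sec:theory}) and \eqref{eq:old}. For a suitable geometric sequence $\beta_t$, it gives $s^{(t)}_{ij}\le1/(2\beta_t)$ on $E_g$ and $s^{(t)}_{ij}\ge p_v(1-\lambda)s^*_{ij}/(3e)$ on $E_b$.

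\subsection{Cycle Votes for PPS}

Fix $ij\in E$, $k\in N_{ij}$ and $a\in I_i$. If $X_{ik}$ leaves $a$ unmatched, then $k$ \emph{abstains} on $a$. Otherwise $a$ is matched to some $c\in I_k$, and $k$ casts the \emph{vote} $v_k(a)\in I_j\cup\{\varnothing\}$, the partner of $c$ under $X_{kj}$. A vote for $\varnothing$ asserts that $a$ has no partner, so it differs from an abstention. Votes on keypoints of $I_j$ are defined symmetrically.

A good cycle is informative only about the points it sees, whereas a bad cycle may vote on every keypoint. When visibility is low, a few bad cycles can therefore outvote the good ones everywhere. In doing so, however, they enter many conflicts. We charge each conflict to both cycles involved, and give each cycle a budget of $L$ conflicts, shared by all keypoints.

\subsection{The CycleVote Algorithm}

The only parameter is $L\in\{1,2,\dots\}\cup\{\infty\}$. Each edge $ij\in E$ is processed separately, as follows.

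\begin{enumerate}
\item Set $\sigma_k=0$ for all $k\in N_{ij}$.
\item For each $a\in I_i\cup I_j$ in turn, start an empty stack and scan the cycles $k$ that vote on $a$.
\begin{itemize}
\item If $\sigma_k=L$, \emph{skip} $k$.
\item Otherwise, if the stack has a top element $l$ and $v_l(a)\ne v_k(a)$, \emph{cancel} these two votes: pop $l$ and add $1$ to both $\sigma_k$ and $\sigma_l$.
\item Otherwise, push $k$.
\end{itemize}
\item Set $w_k=1-\sigma_k/L$. Using all votes, including the cancelled ones, compute the tallies
\[
T_a(v)=\sum_{k:\,v_k(a)=v}w_k .
\]
Let $z(a)$ be a maximizer of $T_a$, preferring $\varnothing$ in a tie.
\item Output the matching $Z_{ij}$ with $Z_{ij}(a,b)=1$ if and only if $z(a)=b$ and $z(b)=a$.
\end{enumerate}

A cycle is charged at most once per keypoint, and only if it was not skipped. Hence $\sigma_k\le L$ and $0\le w_k\le1$. For $L=\infty$ all weights equal $1$, and the algorithm is a plain plurality vote.

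\subsection{Time and Space Complexity}

If the matchings are stored as lookup tables, a vote costs two lookups. Edge $ij$ then takes $O(K|N_{ij}|)$ time and $O(K+|N_{ij}|)$ working memory. This is $O(K)$ time per 3-cycle, the same bound as for computing $d_{ijk}$ once. No estimate of $m$ is needed.

\section{Theoretical Guarantees}\label{sec:theory}

\noindent{\bf Definitions:} Good cycles that see nothing carry no information, so some visibility assumption is necessary.

\begin{definition}\label{def:ver}
Let $p,\rho\in(0,1]$ and $\kappa\ge0$. An instance is \emph{pointwise $p$-verifiable} if, for every $ij\in E$, each point of $U_{ij}$ is seen by at least $p|G_{ij}|$ cycles in $G_{ij}$. It is \emph{$(p,\rho,\kappa)$-verifiable} if, for every $ij\in E$ and every $W\subseteq U_{ij}$ with $|W|>\kappa$, at least $p|G_{ij}|$ cycles $k\in G_{ij}$ satisfy $|W\cap U_k|\ge\rho|W|$.
\end{definition}

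The \emph{$p_v$-cycle verifiability} of \cite{LSL} asks that $U_{ij}\subseteq U_k$ for at least $p_v|G_{ij}|$ cycles $k\in G_{ij}$. It is the strongest case, $(p_v,1,0)$, of Definition \ref{def:ver}. In particular, it implies pointwise $p_v$-verifiability.

\medskip
\noindent{\bf Formulation of the Main Theorem:} Below, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

\begin{theorem}\label{thm:main}
Let $\lambda<p/(1+p)$, and fix $0<\gamma\le p(1-\lambda)-\lambda$. The output of CycleVote has the following properties at every edge $ij\in E$.
\begin{enumerate}
\item[(a)] If the instance is pointwise $p$-verifiable and $\delta=0$, then $Z_{ij}=X^*_{ij}$ for every choice of $L$.
\item[(b)] If the instance is pointwise $p$-verifiable and $L=\infty$, then $|\Err(Z_{ij})|\le4\delta/\gamma$.
\item[(c)] If the instance is $(p,\rho,\kappa)$-verifiable and $L=\max\{1,\lceil16\delta/\gamma\rceil\}$, then
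\[
|\Err(Z_{ij})|\le R:=\max\Bigl\{\kappa,\ \frac{36\,\delta}{\rho\gamma^2}\Bigr\}.
\]
If, in addition, every bad edge has more than $4\delta+8R$ wrongly matched points, then $ij\in E_b$ if and only if $\|X_{ij}-Z_{ij}\|_1>2\delta+2R$.
\end{enumerate}
\end{theorem}

Part (a) covers every instance covered by \cite[Theorem 1]{LSL}, and it determines $E_b$ and all $s^*_{ij}$ exactly (see \S\ref{sec:abs}). An unweighted vote suffices for (a) and (b). The weights matter in (c), where $p$ can be close to $1$ even though each image sees only a small part of the scene. We illustrate this in the random visibility model of \cite{CGH}, which is also used in the experiments of \cite{LSL}.

\begin{corollary}\label{cor:random}
Let each image see each point independently with probability $p_I$. Let $0<\epsilon<1/2$, and fix a viewing graph with $|N_{ij}|\ge16\log(mn)/(\epsilon p_I)$ for all $ij\in E$. With probability at least $1-n^{-2}$, the following hold simultaneously for all $\delta$ and all observations.
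\begin{enumerate}
\item[(a)] If $\delta=0$ and $\lambda<p_I/4$, then CycleVote recovers every $X^*_{ij}$, $ij\in E$.
\item[(b)] If $\lambda\le1/2-\epsilon$, then the conclusions of Theorem \ref{thm:main}(c) hold with $\gamma=\epsilon$ and
\[
R=\max\Bigl\{\frac{16}{\epsilon p_I},\ \frac{72\,\delta}{\epsilon^2p_I}\Bigr\}.
\]
\end{enumerate}
\end{corollary}

An edge has about $p_I^2m$ true matches, while $R$ does not depend on $m$. For fixed $p_I<1$ and large $m$, the assumption of \cite{LSL} fails in this model with high probability, for every $p_v>0$ (see \S\ref{sec:strong}).

\medskip
\noindent{\bf Optimality:} The next theorem applies to all algorithms, regardless of their running time.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\delta=0$ and $m\ge3$, and let $p\in(0,1]$ be rational. There are observations and two ground truths such that both instances are $p$-cycle verifiable with $\lambda=p/(1+p)$, and their sets of bad edges are nonempty and disjoint.
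\item[(b)] Let the viewing graph be complete, and fix $\delta\ge0$, $\lambda_0,\mu>0$ and the sets $U_1,\dots,U_n$. Suppose that each point of a set $W\subseteq U_1\cap U_2$ is seen by at most $\mu(n-2)$ images, and that $2\le|W|\le\lambda_0(1+\delta)/(2\mu)$. Then there are observations and two ground truths with these sets $U_i$, both with $\lambda\le\lambda_0$, such that every matching $Y$ between $I_1$ and $I_2$ has $|\Err(Y)|\ge|W|/2$ for one of them.
\end{enumerate}
\end{theorem}

By (a), the threshold $p/(1+p)$ is optimal even under the stronger assumption of \cite{LSL}. For irrational $p$, approximate it from above. In the random model on a large complete graph, (b) applies with $\mu=2p_I$ with high probability. For fixed $\epsilon$, the order $(1+\delta)/p_I$ in Corollary \ref{cor:random}(b) is therefore optimal, whenever it lies between a large constant and $|U_1\cap U_2|$.

\medskip
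\noindent{\bf The Threshold of CEMP-Partial:} The last theorem shows that the factor $m$ in \eqref{eq:old} comes from the denominator of $d_{ijk}$.

\begin{theorem}\label{thm:cemp}
Let $\delta=0$ and $m\ge2$.
\begin{enumerate}
\item[(a)] If the instance is pointwise $p$-verifiable and $\lambda<p/(3m-2+p)$, then every good edge has a smaller score $s^{(0)}_{ij}$ than every bad edge.
\item[(b)] For every $p\in(0,1)$ and every integer $q$ with $2\le q<(3m-2)/p$, there is a $p$-cycle verifiable instance with $\lambda=1/q$ on which CEMP-Partial fails. For all parameters $\beta_0,\beta_1,\ldots\ge0$ and all $t\ge0$, some good edges have $s^{(t)}_{ij}\ge\lambda$, while all bad edges have $s^{(t)}_{ij}<\lambda$.
\item[(c)] Run CEMP-Partial with $D_{ijk}/(3K)$ in place of $d_{ijk}$ on a pointwise $p$-verifiable instance with $0<2e\lambda<p(1-\lambda)^2$. Let $\beta_t=\beta_0r^t$, where $0<\beta_0\le1/(2\lambda)$ and $1<r\le p(1-\lambda)^2/(2e\lambda)$. Then for all $t\ge0$,
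\[
s^{(t)}_{ij}\le\frac1{2\beta_0r^t}\ \text{ on }E_g,\qquad
s^{(t)}_{ij}\ge\frac{p(1-\lambda)}{3eK}\,|\Err(X_{ij})|\ \text{ on }E_b .
\]
\end{enumerate}
\end{theorem}

All proofs are in the supplemental material.

\section{Conclusion}

In the adversarial model of \cite{LSL}, the threshold for exact recovery is $p_v/(1+p_v)$, and it is attained in time $O(K)$ per 3-cycle. Under random visibility, allowing an error that does not grow with $m$ raises the threshold to $1/2$. Some limitations remain. In the noisy case of Theorem \ref{thm:main}(c), the budget $L$ depends on $\delta$ and $\gamma$, and we do not claim that the dependence of our bounds on $\gamma$ is optimal. When recovery is not exact, the output need not be cycle-consistent. We have not tested CycleVote numerically.

\appendix
\begin{center}\Large Supplemental Material\end{center}

\section{Clarifications}

\subsection{What Exact Recovery of the Matches Gives}\label{sec:abs}

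Suppose that $Z_{ij}=X^*_{ij}$ on $E$. The points of $U_{ij}$ correspond bijectively to the matched pairs and the unmatched keypoints of $Z_{ij}$. Comparing $X_{ij}$ with $Z_{ij}$ thus gives $s^*_{ij}$ and $E_b$. If the images that see any given point induce a connected subgraph, then the connected components of the recovered matches are the level sets of $h$. In that case the absolute partial permutations are recovered up to a relabeling of the universe.

\subsection{More on Cycle Verifiability}\label{sec:strong}

Suppose that an instance is $p_v$-cycle verifiable with $p_v>0$ and $\lambda<1$. Take a non-isolated node $i$ with the largest $|U_i|$, and a neighbor $j$. Some $k\in N_{ij}$ has $U_k\supseteq U_i\cup U_j$, so maximality forces $U_j\subseteq U_i$. Under random visibility, such a pair exists with probability at most $n^2(1-p_I(1-p_I))^m$.

\section{Proof of Theorem \ref{thm:main}}

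The proof uses two lemmas. The first bounds the tallies in terms of the weights, and the second controls the weights.

\medskip
\noindent{\bf Terminology:} Fix $ij\in E$ and write $N,G,B$ for $N_{ij},G_{ij},B_{ij}$. By the definitions of $\lambda$ and $\gamma$,
\begin{equation}\label{eq:margin}
p|G|-|B|\ge\gamma|N| .
\end{equation}
Let $z^*(a)$ be the partner of $a$ under $X^*_{ij}$. A vote on $a$ is \emph{wrong} if it differs from $z^*(a)$. For $S\subseteq N$, let $\ell(S)=\sum_{k\in S}(1-w_k)$ be the weight lost by $S$. For $k\in G$ and $x\in[m]$, put
\[
F_k=\Err(X_{ik})\cup\Err(X_{jk}),\qquad \phi_x=|\{k\in G:x\in F_k\}| .
\]
Since $ik$ and $jk$ are good for $k\in G$,
\begin{equation}\label{eq:noise}
|F_k|\le2\delta\qquad\text{and}\qquad\sum_x\phi_x\le2\delta|N| .
\end{equation}

\subsection{Bounds for the Tallies}

\begin{lemma}\label{lem:tally}
Let $a\in I_i\cup I_j$ and $x=h(a)$. A cycle $k\in G$ with $x\notin F_k$ votes for $z^*(a)$ if $x\in U_k$, and abstains on $a$ otherwise. Consequently,
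\begin{align}
T_a(z^*(a))&\ge\sum_{k\in G:\,x\in U_k}w_k-\phi_x,\label{eq:right}\\
T_a(v)&\le|B|-\ell(B)+\phi_x\qquad\text{for }v\ne z^*(a).\label{eq:wrong}
\end{align}
\end{lemma}

\begin{proof}
By symmetry, assume $a\in I_i$. Since $x\notin\Err(X_{ik})$, row $a$ of $X_{ik}$ is correct. If $x\notin U_k$, this row is zero and $k$ abstains. Otherwise $a$ is matched to the keypoint $c\in I_k$ with label $x$. Since $x\notin\Err(X_{jk})$, row $c$ of $X_{kj}$ is also correct. The vote is therefore the keypoint of $I_j$ with label $x$, or $\varnothing$ if there is none. This is $z^*(a)$.

The good cycles with $x\in F_k$ have total weight at most $\phi_x$, and the bad cycles have total weight $|B|-\ell(B)$. Both inequalities follow.
\end{proof}

\subsection{Bounds for the Lost and the Outvoted Weight}

\begin{lemma}\label{lem:weight}
For every $L$,
\begin{equation}\label{eq:lost}
\ell(G)\le\ell(B)+8\delta|N|/L .
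\end{equation}
For finite $L$,
\begin{equation}\label{eq:outvoted}
\sum_{a:\,z(a)\ne z^*(a)}T_a(z^*(a))\le(L-1)|N| .
\end{equation}
\end{lemma}

\begin{proof}
Consider $\sum_{k\in G}\sigma_k-\sum_{k\in B}\sigma_k$, which starts at zero. A cancellation that involves a bad cycle does not increase it. A cancellation between two good cycles increases it by $2$. The two cancelled votes differ, so one of them is a wrong vote of a good cycle.

Each label occurs at most twice in $I_i\cup I_j$. By Lemma \ref{lem:tally} and \eqref{eq:noise}, a good cycle $k$ thus casts at most $2|F_k|\le4\delta$ wrong votes. No vote is cancelled twice, so the final difference is at most $8\delta|N|$. Dividing by $L$ gives \eqref{eq:lost}.

Next, suppose that $z(a)\ne z^*(a)$. All cycles on the stack of $a$ cast the same vote on $a$. Hence for some $v\in\{z(a),z^*(a)\}$, no cycle voting for $v$ is left on the stack at the end of the scan. Every vote for $v$ was then cancelled or skipped, and skipped cycles have weight zero. Since $z(a)$ maximizes $T_a$, in both cases
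\[
T_a(z^*(a))\le T_a(v)\le\sum_{k:\ \text{the vote of $k$ on $a$ was cancelled}}w_k .
\]
Exactly $\sigma_k$ votes of $k$ are cancelled. Summing over $a$ bounds the left side of \eqref{eq:outvoted} by $\sum_kw_k\sigma_k$. Each term is at most $L-1$, because $w_k=0$ when $\sigma_k=L$.
\end{proof}

\subsection{Conclusion of Theorem \ref{thm:main}}

Let $W=\{h(a):z(a)\ne z^*(a)\}\subseteq U_{ij}$. For each $x\in W$ choose a keypoint $a_x$ with $h(a_x)=x$ and $z(a_x)\ne z^*(a_x)$.

If $Z_{ij}$ contains a false match $(a,b)$, then $z$ is wrong at both $a$ and $b$. If it misses a true match $(a,b)$, then $z$ is wrong at one of them, and $h(a)=h(b)$. Thus $\Err(Z_{ij})\subseteq W$, and it suffices to bound $|W|$.

\medskip
\noindent{\bf Parts (a) and (b).} Let $x\in W$ and $a=a_x$. Pointwise verifiability and Lemma \ref{lem:tally} give
\[
p|G|-\ell(G)-\phi_x\le T_a(z^*(a))\le T_a(z(a))\le|B|-\ell(B)+\phi_x .
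\]
By \eqref{eq:margin} and \eqref{eq:lost},
\[
2\phi_x\ge(\gamma-8\delta/L)\,|N| .
\]
If $\delta=0$, then $\phi_x=0$ and this is impossible, so $W$ is empty. If $L=\infty$, summing over $x\in W$ and using \eqref{eq:noise} gives $\gamma|W|\le4\delta$.

\medskip
\noindent{\bf Part (c).} The choice of $L$ gives $8\delta/L\le\gamma/2$ and $L-1\le16\delta/\gamma$. We may assume $|W|>\kappa$. Then the set $S=\{k\in G:|W\cap U_k|\ge\rho|W|\}$ has at least $p|G|$ elements. By \eqref{eq:lost}, the bound $\ell(B)\le|B|$ and \eqref{eq:margin},
\[
\sum_{k\in S}w_k\ge p|G|-\ell(G)\ge p|G|-|B|-\frac{\gamma|N|}2\ge\frac{\gamma|N|}2 .
\]
We now sum \eqref{eq:right} over the keypoints $a_x$, and apply \eqref{eq:outvoted}, \eqref{eq:noise} and $\gamma\le1$:
\[
\frac{\rho\gamma|W||N|}2\le\sum_{k\in G}w_k|W\cap U_k|
\le\sum_{x\in W}\bigl(T_{a_x}(z^*(a_x))+\phi_x\bigr)
\le(L-1+2\delta)|N|\le\frac{18\delta|N|}\gamma .
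\]
Hence $|W|\le36\delta/(\rho\gamma^2)\le R$.

For the last claim, note that every matching $Y$ between $I_i$ and $I_j$ satisfies
\[
\tfrac12|\Err(Y)|\le\|Y-X^*_{ij}\|_1\le2|\Err(Y)| .
\]
Indeed, each wrong entry contributes at most two points to $\Err(Y)$. Conversely, each wrong entry lies in a row whose label is in $\Err(Y)$, and a row has at most two wrong entries. By the triangle inequality, a good edge has $\|X_{ij}-Z_{ij}\|_1\le2\delta+2R$. An edge with $|\Err(X_{ij})|>4\delta+8R$ has $\|X_{ij}-Z_{ij}\|_1>(2\delta+4R)-2R=2\delta+2R$. \qed

\section{Proof of Corollary \ref{cor:random}}

We use the Chernoff bound $\Pr(\xi<\mathbb E\xi/2)\le e^{-\mathbb E\xi/8}$ for a binomial variable $\xi$. Put $\kappa=16/(\epsilon p_I)>32$. Fix an edge and write $N,G,B$ as above, so that $|N|\ge\kappa\log(mn)$.

A given point is seen by fewer than $p_I|N|/2$ cycles of $N$ with probability at most $e^{-p_I|N|/8}\le(mn)^{-4}$. The union over all points and edges has probability at most $n^{-2}/2$.

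Next fix $W\subseteq[m]$ of size $\tau>\kappa$. Call $k$ \emph{deficient} if $|W\cap U_k|<p_I\tau/2$. These events are independent over $k$, and each has probability at most $e^{-p_I\tau/8}$. Thus more than $\epsilon|N|$ cycles of $N$ are deficient with probability at most
\[
2^{|N|}e^{-\epsilon p_I\tau|N|/8}=2^{|N|}e^{-2\tau|N|/\kappa}\le e^{-\tau|N|/\kappa}\le(mn)^{-\tau}.
\]
There are at most $m^\tau$ sets of size $\tau$. The union over all such sets, sizes and edges has probability at most $\frac{n^2}2\sum_{\tau>32}n^{-\tau}\le n^{-2}/2$.

Assume that neither union occurs. This event depends only on the sets $U_k$, so what follows holds for all $\delta$ and all observations.

For (a), each point is seen by at least $p_I|N|/2-|B|$ good cycles. The function $u\mapsto(p_I/2-u)/(1-u)$ decreases on $[0,1)$, and $|B|/|N|\le\lambda$. Hence the instance is pointwise $p$-verifiable with $p=(p_I/2-\lambda)/(1-\lambda)$. Since $p(1-\lambda)-\lambda=p_I/2-2\lambda>0$, Theorem \ref{thm:main}(a) applies.

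For (b), we have $|G|\ge(1/2+\epsilon)|N|$. For each $W$ with $|W|>\kappa$, at least $|G|-\epsilon|N|\ge|G|/(1+2\epsilon)$ good cycles are not deficient. Hence the instance is $(p,p_I/2,\kappa)$-verifiable with $p=1/(1+2\epsilon)$. Since $p(1-\lambda)-\lambda\ge\epsilon$, Theorem \ref{thm:main}(c) applies. \qed

\section{Proof of Theorem \ref{thm:lower}}

\noindent{\bf Part (a).} Write $p=u/v$ with positive integers $u\le v$. Take a complete tripartite graph in which each part has $u$ nodes of type I, $u$ of type II and $v-u$ of type III. Add a node $0$ adjacent to all others. Nodes of type III see $[m]\setminus\{1,2\}$, and all other nodes see $[m]$.

Fix a ground truth $h$, and let $h'$ exchange the labels $1$ and $2$ in image $0$. They give the same matches, except on the edges from $0$ to nodes of types I and II. Let the observations follow $h'$ on the edges from $0$ to type II, and $h$ elsewhere. The bad edges are those from $0$ to type II under $h$, and those from $0$ to type I under $h'$.

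The following counts hold under either ground truth. An edge at $0$ has $2u$ bad and $2v$ good cycles, and $2u$ of the good ones see $[m]$. Its bad fraction is $u/(u+v)=p/(1+p)$, and a fraction $p$ of its good cycles see every point. Any other edge has $u+v+1$ cycles, of which only node $0$ can be bad. Its bad fraction is below $u/(u+v)$. At most a fraction $(v-u)/(u+v)\le1-p$ of its good cycles fail to see $[m]$. This proves (a).

The same graph shows that $1/2$ cannot be increased in Corollary \ref{cor:random}(b). Take $u=v$ and arbitrary sets $U_k$ with $|U_0|\ge2$, and let $h'$ permute all labels of image $0$ cyclically. Both instances have $\lambda\le1/2$, yet they share no true match on any edge at $0$.

\medskip
\noindent{\bf Part (b).} Fix $h$, and let $h'$ permute the labels in $W$ cyclically in image $1$. Let the observations be the true matches of $h'$, so that $\lambda=0$ under $h'$.

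Under $h$, only edges $1k$ have errors. Their wrong entries lie in the columns with labels in $W$, and each such column contributes two points. Thus $|\Err(X_{1k})|\le2|W\cap U_k|$. A bad edge has at least $1+\delta$ wrongly matched points, so
\[
|E_b|\le\frac{2}{1+\delta}\sum_{k\ne1}|W\cap U_k|\le\frac{2|W|\mu(n-2)}{1+\delta}\le\lambda_0(n-2).
\]
Distinct bad cycles at an edge are caused by distinct bad edges, and therefore $\lambda\le\lambda_0$.

The $|W|$ keypoints of $I_2$ with labels in $W$ keep their labels under $h'$, but each changes its true partner in $I_1$. For one of the two ground truths, $Y$ is wrong on at least half of them. \qed

\section{Proof of Theorem \ref{thm:cemp}}

\subsection{Bounds for the Unnormalized Inconsistency}

Let $f_{ij}$ be the number of missing matches of $X_{ij}$ plus twice its number of false matches. Then $f_{ij}\ge|\Err(X_{ij})|$. Since $\delta=0$, we have $f_{ij}=0$ on $E_g$.

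\begin{lemma}\label{lem:open}
Every 3-cycle satisfies $D_{ijk}\le f_{ij}+f_{ik}+f_{jk}$. In a pointwise $p$-verifiable instance, $\sum_{k\in G_{ij}}D_{ijk}\ge p|G_{ij}|f_{ij}$. Moreover, if $ij\in E_b$ in such an instance, then $D_{ijk}\ge1$ for at least $p|G_{ij}|$ good cycles.
\end{lemma}

\begin{proof}
Call a triple $(a,b,c)\in I_i\times I_j\times I_k$ \emph{open} if exactly two of its three pairs are observed matches. The number $n_i$ counts the triples in which $a$ is matched to both $b$ and $c$, and $n_\Delta$ counts those with all three matches. Hence $D_{ijk}$ is the number of open triples.

True matches are transitive, so every open triple contains a false or a missing match. If it contains a given false match, its third keypoint is the partner of one of the two ends. This leaves at most two choices. If it contains a given missing match, its third keypoint is the partner of both ends. This leaves at most one choice. The upper bound follows.

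Now let $k\in G_{ij}$. A missing match $(a,b)$ of $X_{ij}$ forms an open triple with the keypoint of $I_k$ labeled $h(a)$, if it exists. A false match $(a,b)$ forms one with each keypoint of $I_k$ labeled $h(a)$ or $h(b)$. These triples are distinct, and each label in $U_{ij}$ is seen by at least $p|G_{ij}|$ good cycles. This gives the other two claims.
\end{proof}

\subsection{Conclusion of Theorem \ref{thm:cemp}}

\noindent{\bf Part (a).} If $D_{ijk}\ge1$, then $n_\Delta<\max\{n_i,n_j,n_k\}\le m$, so $d_{ijk}\ge1/(3m-2)$. By Lemma \ref{lem:open}, a bad edge has $s^{(0)}_{ij}\ge p(1-\lambda)/(3m-2)>\lambda$. A good edge has $d_{ijk}=0$ for $k\in G_{ij}$, so $s^{(0)}_{ij}\le\lambda$.

\medskip
\noindent{\bf Part (b).} Fix $\theta$ with $p<\theta<\min\{1,(3m-2)/q\}$, and let $M$ be a large integer. The graph has a node $0$, a clique $\{l_1,\dots,l_q\}$, nodes $k_1,\dots,k_q$, and two further cliques $A$ and $H$ of size $M$. For each $u\in[q]$, add the edges $0l_u$, $0k_u$ and $l_uk_u$. Join every node of $A$ to $0$ and to all $k_u$. Join every node of $H$ to all $l_u$ and all $k_u$.

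Partition $H$ into $H_0$ and $H_1$ with $|H_1|=\lceil\theta M\rceil$. Node $0$ sees only the point $1$, the nodes of $H_0$ see $[m]\setminus\{1\}$, and all other nodes see $[m]$. The only corruption is that the match of the point $1$ is deleted on each edge $l_uk_u$.

We first check the hypotheses. The edge $0l_u$ has $q$ cycles: the bad cycle $k_u$, and $q-1$ good cycles $l_{u'}$ that see $[m]$. The cycles of any edge not of this form consist of at least $M-2$ nodes from one of $A$ and $H$, all of them good, and at most $2q+1$ further nodes. As $M\to\infty$, the bad fraction of such an edge tends to $0$, and the fraction of its good cycles that see $[m]$ tends to $1$ or $\theta$. For large $M$, the instance is therefore $p$-cycle verifiable with $\lambda=1/q$.

Next we compute the inconsistencies. In a triangle containing $0$, the keypoint of image $0$ is matched on both sides. In any other triangle, the point $2$ is matched on all three edges. So the convention for $0/0$ is never used. A triangle without a bad edge has inconsistency $0$. A triangle on $l_uk_u$ has inconsistency $1$, $1/(3m-2)$ or $0$, according as its third node is $0$, lies in $H_1$, or lies in $H_0$.

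It follows that every edge incident to $A\cup H_0$ has score $0$ at all times. A cycle whose third node is in $A\cup H_0$ thus always has weight $1$, and all weights are at most $1$. Hence, for all $t\ge0$,
\[
s^{(t)}_{0k_u}\le\frac1M,\qquad s^{(t)}_{l_uk_u}\le\frac{|H_1|}{M(3m-2)}+\frac1{|H_0|}.
\]
The sum of these bounds tends to $\theta/(3m-2)<1/q$. For large $M$, and for all $t$ and all parameters,
\begin{equation}\label{eq:cheap}
s^{(t)}_{0k_u}+s^{(t)}_{l_uk_u}<1/q .
\end{equation}
In particular, every bad edge has a score below $\lambda$.

Finally, we show by induction that $s^{(t)}_{0l_u}\ge1/q$ for all $u$. Equality holds at $t=0$. Suppose that the claim holds at time $t$. At the edge $0l_u$, each cycle $l_{u'}$ then has weight at most $e^{-\beta_t/q}$. By \eqref{eq:cheap}, the cycle $k_u$ has weight at least $e^{-\beta_t/q}$. It therefore carries at least $1/q$ of the total weight. Its inconsistency is $1$, so $s^{(t+1)}_{0l_u}\ge1/q$.

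\medskip
\noindent{\bf Part (c).} We follow the induction of \cite{LS,LSL}, with Lemma \ref{lem:open} as the new input. Put $g_{ij}=f_{ij}/(3K)$ and $\alpha=p(1-\lambda)/e$, and note that $0\le D_{ijk}/(3K)\le1$. It suffices to prove that
\[
s^{(t)}_{ij}\le\frac1{2\beta_t}\ \text{ on }E_g,\qquad s^{(t)}_{ij}\ge\alpha g_{ij}\ \text{ on }E .
\]
At $t=0$, Lemma \ref{lem:open} gives $s^{(0)}_{ij}\le\lambda\le1/(2\beta_0)$ on $E_g$, and $s^{(0)}_{ij}\ge p(1-\lambda)g_{ij}$ on $E$.

Assume both bounds at time $t$. In \eqref{eq:cemp}, good cycles then have weight at least $1/e$, and all weights are at most $1$. Lemma \ref{lem:open} yields
\[
s^{(t+1)}_{ij}\ge\frac{p|G_{ij}|\,g_{ij}}{e|N_{ij}|}\ge\alpha g_{ij}.
\]
If $ij\in E_g$, only bad cycles contribute to the numerator of \eqref{eq:cemp}. With $y=g_{ik}+g_{jk}$, each contributes at most $ye^{-\alpha\beta_ty}\le1/(e\alpha\beta_t)$. The denominator is at least $|G_{ij}|/e$. Therefore
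\[
s^{(t+1)}_{ij}\le\frac{|B_{ij}|}{|G_{ij}|\,\alpha\beta_t}\le\frac{e\lambda}{p(1-\lambda)^2\beta_t}\le\frac1{2r\beta_t}=\frac1{2\beta_{t+1}} .
\]
This completes the induction. \qed

\end{document}
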